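\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,float}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Round}{\operatorname{Round}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\Balance}{\textit{Balance}}
\newcommand{\Interior}{\textit{Interior}}
\newcommand{\Narrow}{\textit{Narrow}}
\newcommand{\Finish}{\textit{Finish}}

\title{Differentially Private Interior Points and Halfspaces\\ with Nearly Linear Dependence on the Dimension}
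\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that halfspaces over the grid $\{-N,\dots,N\}^d$ can be properly learned with $(\eps,\delta)$ differential privacy from $d\cdot\polylog(d,\log N,1/\delta)$ examples, for constant accuracy, confidence and $\eps$. No margin or distributional assumption is needed, and the bound also holds for agnostic learning. It matches the non-private sample complexity up to the polylogarithmic factor. The best previous bounds were $O(d^2\log N)$ and roughly $d^{2.5}\log^*N$ (Karni and Tsfadia, 2026).

We prove bounds of the same form for two underlying problems. The first is the interior point problem in $d$ dimensions, which asks for a point in the convex hull of a database of grid points. The second is to satisfy as many as possible of a database of integer linear inequalities, where our bound is on the additive loss. The main tool is a randomized way to reweight an arbitrary set of vectors, so that every vector has small leverage and deleting one vector has little effect on the joint distribution of the other weights.

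Our results concern sample complexity and not running time. Their dependence on the grid is polynomial in $\log\log N$, so for fixed $d$ and growing $N$ the earlier $\log^*N$ bounds remain better.
\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS06} limits what the output of an analysis can reveal about any one participant. A central goal of its theory is to find out how much extra data this protection requires. For threshold functions on a line the answer is now well understood. Bun, Nissim, Stemmer, and Vadhan~\cite{BNSV15} showed that releasing and properly learning thresholds are equivalent to the \emph{interior point problem}, and that on a domain of size $N$ these tasks need $\Omega(\log^*N)$ samples. A sequence of algorithms~\cite{BNS13,BNSV15,KLMNS20,CLNSS23} brought the upper bound down to $\tilde O(\log^*N)$.

In $d$ dimensions, thresholds become halfspaces and the interval spanned by the data becomes its convex hull. Here the known lower bounds are linear in $d$, while all the general upper bounds we know of are at least quadratic. It has therefore been unclear whether privacy costs a polynomial factor in the dimension. We show that it does not: a factor polylogarithmic in the dimension, in the bit length of the data, and in $1/\delta$ is enough.

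\subsection{Differential Privacy}

A database is a list of rows, one for each individual.

\begin{definition}[\cite{DMNS06}]
A randomized algorithm $M$ on databases of $n$ rows is \emph{$(\eps,\delta)$ differentially private} if $\Pr[M(D)\in T]\le e^\eps\Pr[M(D')\in T]+\delta$ for all events $T$ and all databases $D,D'$ that agree in all but one row.
\end{definition}

Throughout, $X=\{-N,\dots,N\}$ for an integer $N\ge2$, and $\alpha,\beta,\eps,\delta\in(0,1/2]$. When quoting earlier work we treat $\alpha,\beta,\eps$ as constants, and let $\tilde O$ hide logarithmic factors, including those in $1/\delta$.

\subsection{Private Interior Points}

In the $d$-dimensional interior point problem, the database consists of points of $X^d$ and the output must lie in their convex hull. Beimel, Moran, Nissim, and Stemmer~\cite{BMNS19} solved it with $\tilde O(d^{2.5})\cdot2^{O(\log^*N)}$ samples and proved a lower bound of $\Omega(d+\log^*N)$. Later algorithms improved the running time~\cite{KSS20,KMMST25} or the dependence on $\log^*N$~\cite{NTY26}, with larger powers of $d$. We show that the lower bound has the right exponent.

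\begin{theorem}\label{thm:hull}
There is an $(\eps,\delta)$ differentially private algorithm that, given any database of
\[
n=O\left(\frac d\eps\cdot\log^{8}\frac{d\log N}{\beta\eps\delta}\right)
\]
points of $X^d$, outputs a point of their convex hull with probability at least $1-\beta$.
\end{theorem}

The hull may have any dimension, and the output lies in it exactly.

\subsection{Private Linear Inequalities}

In the dual problem each individual holds a linear inequality, and the goal is to satisfy as many of them as possible. Kaplan, Mansour, Stemmer, and Tsfadia~\cite{KMST20} studied feasible systems as a route to learning halfspaces. Our result does not assume feasibility.

\begin{theorem}\label{thm:ineq}
There is an $(\eps,\delta)$ differentially private algorithm that, given $n$ inequalities $\ip{a_j}y\ge b_j$ with $a_j\in X^d$ and $b_j\in X$, outputs a point $y\in\R^d$. With probability at least $1-\beta$, the number of inequalities that $y$ satisfies is within
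\[
O\left(\frac d\eps\cdot\log^{11}\frac{nd\log N}{\beta\delta}\right)
\]
of the maximum over all of $\R^d$.
\end{theorem}

\subsection{Private PAC Learning}

Without privacy, $\Theta(d)$ examples are necessary and sufficient for learning halfspaces~\cite{BEHW89}. The generic private learner of Kasiviswanathan et al.~\cite{KLNRS11} uses $O(d^2\log N)$ examples over $X^d$, which is optimal when $\delta=0$~\cite{FX15}. For $\delta>0$, a line of work~\cite{BMNS19,KMST20,CLNSS23,NTY26,KT26} chooses the coefficients of the halfspace one at a time, using one-dimensional algorithms. The best bound obtained this way, for the realizable case, is due to Karni and Tsfadia~\cite{KT26}:
\[
\tilde O\left(\min\left\{d^{2.5}\log^*N,\;\; d^{2.5}+d^{1.5}2^{\log^*N}\right\}\right).
\]
They compare it with the lower bound of $\Omega(d\log^*N)$ for proper learners that follows from~\cite{BNSV15}, and ask to close the polynomial gap in $d$. We close it, at the cost of a factor polynomial in $\log\log N$.

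\begin{theorem}\label{thm:learn}
Halfspaces over $X^d$ have an $(\eps,\delta)$ differentially private, $(\alpha,\beta)$-accurate proper PAC learner with sample complexity
\[
O\left(\frac d{\alpha\eps}\cdot\log^{11}\frac{d\log N}{\alpha\beta\eps\delta}\right).
\]
With $O((d+\log(1/\beta))/\alpha^2)$ additional examples, the same holds for agnostic learning.
\end{theorem}

The theorem is new even for the Boolean cube, where it gives $\tilde O(d)$ in place of $O(d^2)$. The Littlestone dimension of this class is $\Omega(d^2)$~\cite{MT94}, so the recent learner of Moran and Yan~\cite{MY26}, which is nearly linear in that parameter, does not give a subquadratic bound. Some use of geometry is also necessary. Stemmer and Tsfadia~\cite{ST26} have shown that, for general classes, no polynomial in the VC dimension and the logarithm of the Littlestone dimension bounds the private sample complexity.

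\subsection{Techniques}

The algorithm \textit{RecPrefix} of~\cite{BNSV15} replaces data points by lengths of common prefixes, which play the role of logarithms of distances. These numbers are never published. What matters is that neighboring databases lead to neighboring lists of them. We also attach a secret logarithmic scale to each row. In $d$ dimensions the data can have a different scale in every direction, and the difficulty is to find all of these without paying for $d$ private computations.

\paragraph{Balancing.}
Gaussian noise shaped like the data can hide any vector of small \emph{leverage}. Every set of vectors can be given leverage at most $\tau$ by lowering the weights of at most $d/\tau$ of them. The logarithms of suitable weights minimize a convex function. However, this function can be almost flat over enormous distances, so one deletion can move the minimizer very far. We approach it by noisy proximal steps of geometrically decreasing size. A maximum principle keeps all leverages $O(\tau)$ after every step. One deletion then changes the \emph{other} leverages by only $O(\tau^{3/2})$ in Euclidean norm, whatever the dimension. The gap between $\tau^{3/2}$ and $\tau$ leaves room for noise that hides the deletion and keeps the leverages small. Theorem~\ref{thm:hull} follows by taking a random positive combination of the reweighted points.

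\paragraph{Searching for all scales at once.}
For inequalities, the right scale of a row is its slack at an unknown good solution. We maintain a public rule that gives each possible row a window for its slack. In each round, a random set of rows secretly choose the lower or upper half of their windows, subject to the choices being jointly feasible. We balance the rescaled rows and publish a single Gaussian vector. This vector defines new windows of about half the logarithmic width. Because a row chooses between only two options, it has little influence on the choices of the others. Once the windows are narrow, the rows secretly choose target values for their slacks, and we publish a noisy least squares fit.

\subsection{Related Work}

Several ingredients have precedents. The log-determinant potential comes from the theory of radial isotropic position~\cite{Barthe98,Forster02,HM13}. Brown, Hopkins, and Smith~\cite{BHS23} and Kuditipudi, Duchi, and Haque~\cite{KDH23} use stable filtering of high-leverage points for private mean estimation with nearly linear sample complexity, and Brown et al.~\cite{Brown24} do so for least squares. Their accuracy guarantees assume well-behaved data, whereas we must succeed on every input. Noisy regularized minimization with shrinking steps is the localization method of Feldman, Koren, and Talwar~\cite{FKT20}. We apply it to secret variables, one for each row. Secretly relabeling the data before a private computation is due to Beimel, Nissim, and Stemmer~\cite{BNS15}, and is used for halfspaces in~\cite{KT26}. Lemma~\ref{lem:sample} is a variant of amplification by subsampling~\cite{KLNRS11} and of the exponential mechanism~\cite{MT07} for scores that are monotone under deletion, as presented in~\cite{DS26}. Rounding by Diophantine approximation is a standard device in linear programming~\cite{GLS88}.

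\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_A=\sqrt{v^\top Av}$. Given the public parameters $n,d,N,\beta,\delta$, put
\[
L=\left\lceil10^4+10\ln\frac{nd\ln(3N)}{\beta\delta}\right\rceil,\qquad \tau=L^{-8},\qquad B=(2dN)^d .
\]
We have not tried to optimize constants or powers of $L$. We will often use
\begin{equation}\label{eq:L}
L\ge10^4,\qquad n,\,d,\,1/\beta,\,1/\delta\le e^{L/10},\qquad d\ln(2B)\le2d^3\ln(3N)\le2^{L/2}.
\end{equation}
A standard normal variable $g$ satisfies $\Pr[|g|>t]\le2e^{-t^2/2}$ and $\Pr[|g|<t]\le t$.

\subsection{Differential Privacy}

For distributions $P,P'$, write $P\preceq_{C,\eta}P'$ if $P(T)\le C\,P'(T)+\eta$ for every event $T$. Our algorithms accept any database of at most $n$ rows. Call such an algorithm \emph{$(\eps,\delta)$ private under deletion} if its output distributions $P$ on a database and $P'$ on the same database with one row deleted always satisfy both $P\preceq_{e^\eps,\delta}P'$ and $P'\preceq_{e^\eps,\delta}P$. Under adaptive composition the parameters add~\cite{DR14}. Replacing a row is a deletion followed by an insertion, and $3e^{-L}\le\delta$. This gives the following.

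\begin{fact}\label{fact:replace}
An algorithm that is $(\eps/2,e^{-L})$ private under deletion is $(\eps,\delta)$ differentially private.
\end{fact}

\begin{fact}\label{fact:shift}
If $\|m-m'\|_{\Sigma^{-1}}\le1/L$, then $\cN(m,\Sigma)\preceq_{2,\,e^{-3L}}\cN(m',\Sigma)$.
\end{fact}
\begin{proof}
Under the first distribution, the logarithm of the density ratio is distributed as $\cN(\mu^2/2,\mu^2)$ for some $\mu\le1/L$. It exceeds $\ln2$ with probability at most $e^{-L^2/8}$.
\end{proof}

The next lemma turns a one-sided comparison with a constant ratio into differential privacy. Let $\Lambda$ be a space of \emph{labels}, with a measure of total mass $q$. A \emph{state} $\omega=(I,\ell)$ consists of a set $I$ of rows of the database and labels $\ell\in\Lambda^I$. For $x\in I$, let $\omega-x$ be the state with row $x$ and its label removed. A \emph{score} is a function $\Phi(\omega)\in[0,1]$ that depends only on the labeled rows in $\omega$ and satisfies
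\[
\Phi(\emptyset)=1\qquad\text{and}\qquad\Phi(\omega)\le\Phi(\omega-x).
\]
For a rate $p\in(0,1]$, the \emph{weight} of a set of states is obtained by integrating $p^{|I|}\Phi(\omega)$ over the labels and summing over $I$. To \emph{sample a state} is to draw one in proportion to this weight.

\begin{lemma}\label{lem:sample}
Let $C\ge1$, and let $\cM$ be a randomized algorithm that sees only a state. Suppose that $\cM(\omega)\preceq_{C,\eta}\cM(\omega-x)$ whenever $x\in I$ and $\Phi(\omega)>\eta\,\Phi(\omega-x)$. Then sampling a state $\omega$ and outputting $\cM(\omega)$ is $(Cpq,\,pq\eta)$ private under deletion.
\end{lemma}
\begin{proof}
Let $Z,Z'$ be the total weights, and $P,P'$ the output distributions, with and without row $x$. The states that omit $x$ contribute $Z'$ to $Z$, and the others contribute at most $pqZ'$. So $Z'\le Z\le(1+pq)Z'$. For any event $T$ we have $ZP(T)\ge Z'P'(T)$, and hence $P'(T)\le(1+pq)P(T)$.

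Every state containing $x$ satisfies
\[
\Phi(\omega)\Pr[\cM(\omega)\in T]\le\Phi(\omega-x)\bigl(C\Pr[\cM(\omega-x)\in T]+\eta\bigr).
\]
This is immediate if $\Phi(\omega)\le\eta\Phi(\omega-x)$, and follows from the hypothesis otherwise. Integrating gives $ZP(T)\le Z'P'(T)+pqZ'(CP'(T)+\eta)$, so $P(T)\le(1+Cpq)P'(T)+pq\eta$.
\end{proof}

\subsection{Integer Inequalities}

We use the following standard facts.

\begin{fact}\label{fact:geometry}\
\begin{enumerate}
\item The convex hull of a nonempty subset of $X^d$ is the solution set of a system of inequalities $\ip ay\ge b$ with $a\in\Z^d$, $\|a\|_1\le B$ and $b\in\Z$.
\item If a system $\ip{a_j}y>0$ with $a_j\in X^d$ has a solution, then it has one with $\|y\|\le B$ and $\ip{a_j}y\ge1$ for all $j$.
\item Any $k$ affine functions on $\R^d$ have at most $(2k+1)^d$ sign patterns in $\{-,0,+\}^k$.
\end{enumerate}
\end{fact}

For the first item, each normal can be taken to be the cofactor vector of $d-1$ vectors that are unit vectors or differences of data points. The second is Cramer's rule applied to a minimal face of $\{y:\ip{a_j}y\ge1\ \forall j\}$. The third follows from the bound $\sum_{i\le d}2^i\binom ki$ on the number of faces of an arrangement.

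\begin{lemma}\label{lem:round}
Let $Q=(2B)^d$. There is a map $\Round:\R^d\to\R^d$ such that for all $a\in\Z^d$ with $\|a\|_1\le B$ and all $b\in\Z$,
\[
\ip ay>b-\frac1{2Q}\quad\Longrightarrow\quad\ip a{\Round(y)}\ge b .
\]
\end{lemma}
\begin{proof}
By Dirichlet's theorem there are an integer $1\le k\le Q$ and a vector $v\in\Z^d$ with $\|ky-v\|_\infty\le1/(2B)$. Set $\Round(y)=v/k$. The integer $\ip av-kb$ is at least $k(\ip ay-b)-1/2>-1$, so it is nonnegative.
\end{proof}

\section{Balancing a Set of Vectors}\label{sec:balance}

\subsection{Definitions}

Fix $\lambda>0$ and at most $n$ vectors $(u_j)_{j\in I}$ in $\R^{d'}$, where $d'$ will be $d$ or $d+1$. Throughout this section we assume only that
\begin{equation}\label{eq:range}
\|u_j\|^2\le\lambda\exp(2^L)\qquad\text{for all }j\in I.
\end{equation}
A vector $s\in\R^I$ gives $u_j$ the weight $e^{-s_j}$. Define
\[
A(s)=\lambda\,\mathrm{Id}+\sum_{j\in I}e^{-s_j}u_ju_j^\top,\qquad
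\sigma_j(s)=e^{-s_j}u_j^\top A(s)^{-1}u_j,\qquad
f(s)=\ln\det A(s).
\]
We call $\sigma_j(s)$ the \emph{leverage} of $j$. The leverages are nonnegative and sum to at most $d'$, and $\partial f/\partial s_j=-\sigma_j$. By the Cauchy--Binet formula, $\det A(s)$ is a nonnegative combination of exponentials of linear functions of $s$. Hence $f$ is convex. Inequalities between vectors are meant coordinatewise.

\begin{lemma}[Maximum principle]\label{lem:max}
If $j$ maximizes $s_j-t_j$ and this maximum is nonnegative, then $\sigma_j(s)\le\sigma_j(t)$.
\end{lemma}
\begin{proof}
Let $\theta=s_j-t_j\ge0$. The matrix $A(s)-e^{-\theta}A(t)$ is positive semidefinite, so $u_j^\top A(s)^{-1}u_j\le e^\theta u_j^\top A(t)^{-1}u_j$. Now multiply by $e^{-s_j}=e^{-\theta}e^{-t_j}$.
\end{proof}

\subsection{The \textit{Balance} Algorithm}

\begin{algorithm}[H]
\caption{\textit{Balance}}
{\bf Input:} Vectors $(u_j)_{j\in I}$ and a public $\lambda$ satisfying~\eqref{eq:range}.
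\begin{enumerate}
\item Let $K=L+3$ and $s^1=0$.
\item For $k=1,\dots,K$, with $r_k=2^{K-k}$, $E_k=r_k/L^2$ and $\nu_k=E_k/(3\sqrt L)$:
\begin{enumerate}
\item Let $\hat s^k$ minimize $\;f(s)+\tau\sum_js_j+\frac{\tau}{2r_k}\|s-s^k\|^2\;$ over all $s\ge s^k$.
\item Let $z^k=\hat s^k+\xi^k$, where the $\xi^k_j$ are independent samples from $\cN(0,\nu_k^2)$.
\item Let $s^{k+1}_j=\max\{s^k_j,\;z^k_j-E_k\}$ for every $j\in I$.
\end{enumerate}
\item Return $s=s^{K+1}$.
\end{enumerate}
\end{algorithm}

The output always satisfies $s\ge0$. It will be used internally and never published. Call step $k$ \emph{calm} if $|\xi^k_j|\le E_k$ for all $j$. The probability that some step is not calm is at most $2nKe^{-9L/2}\le e^{-3L}$. We begin with the utility guarantee.

\begin{lemma}\label{lem:balance-utility}
If all steps before step $k$ are calm, then $\sigma_j(\hat s^k)\le2\tau$ for all $j$. If all $K$ steps are calm, then the output $s$ satisfies:
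\begin{enumerate}
\item $\sigma_j(s)\le3\tau$ for all $j\in I$;
\item $s_j=0$ for all but at most $d'/\tau$ indices $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
The optimality conditions in Step 2(a) are
\begin{equation}\label{eq:kkt}
\sigma_j(\hat s^k)\le\tau\left(1+\frac{\hat s^k_j-s^k_j}{r_k}\right),\qquad\text{with equality if }\hat s^k_j>s^k_j .
\end{equation}
If step $k$ is calm, then
\begin{equation}\label{eq:calm}
\hat s^k_j-2E_k\le s^{k+1}_j\le\hat s^k_j\qquad\text{for all }j.
\end{equation}

Call $t\ge0$ a \emph{ceiling} if all leverages at $t$ are at most $\tau$. If $t$ is a ceiling and $s^k\le t$, then $\hat s^k\le t$. Otherwise, let $j$ maximize $\hat s^k_j-t_j>0$. Lemma~\ref{lem:max} gives $\sigma_j(\hat s^k)\le\tau$, while the equality case of~\eqref{eq:kkt} gives $\sigma_j(\hat s^k)>\tau$.

Let $b_k=\max_j(\hat s^k_j-s^k_j)/r_k$, so that all leverages at $\hat s^k$ are at most $\tau(1+b_k)$. By~\eqref{eq:range}, the vector with all coordinates $2^{L+1}$ is a ceiling. Since $r_1=2^{L+2}$, we get $b_1\le1/2$.

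Now suppose that step $k-1$ is calm, and let $\theta=\max_j(\hat s^k_j-\hat s^{k-1}_j)$. If $\theta>0$, then the maximizing $j$ has $\hat s^k_j-s^k_j\ge\theta$ by~\eqref{eq:calm}. So~\eqref{eq:kkt} and Lemma~\ref{lem:max} give
\[
\tau(1+\theta/r_k)\le\sigma_j(\hat s^k)\le\sigma_j(\hat s^{k-1})\le\tau(1+b_{k-1}).
\]
Thus $\theta\le b_{k-1}r_k$, which also holds when $\theta\le0$. Using~\eqref{eq:calm} again,
\[
b_k\le\frac{\theta+2E_{k-1}}{r_k}\le b_{k-1}+\frac4{L^2}.
\]
As long as the earlier steps are calm, it follows that $b_k\le1/2+4K/L^2\le1$. This is the first assertion.

Suppose all steps are calm. By~\eqref{eq:calm}, passing from $\hat s^K$ to $s$ multiplies each weight by a factor in $[1,e^{2/L^2}]$, which gives Item 1. For Item 2, let $t$ minimize $f(t)+\tau\sum_jt_j$ over $t\ge0$. A minimizer exists because $f$ is bounded below. The optimality conditions say that $t$ is a ceiling and that $\sigma_j(t)=\tau$ whenever $t_j>0$. So $t$ has at most $d'/\tau$ nonzero coordinates. By induction, $s^{k+1}\le\hat s^k\le t$ for every $k$.
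\end{proof}

Next we show how the weights support a private computation. For $x\in I$, write $s_{-x}$ for $s$ with coordinate $x$ dropped.

\begin{lemma}\label{lem:balance-privacy}
Let $s$ and $s'$ be the outputs of \Balance\ on $I$ and on $I\setminus\{x\}$. Let $P_t$ and $P'_{t'}$ be families of distributions such that $P_t\preceq_{C,\eta}P'_{t_{-x}}$ for every $t\ge0$ with $\sigma_x(t)\le3\tau$. Then the mixtures satisfy
\[
\E[P_s]\;\preceq_{2C,\;\eta+2e^{-3L}}\;\E[P'_{s'}].
\]
\end{lemma}
\begin{proof}
Consider the run on $I$, and suppose that the steps before step $k$ are calm. Let $\tilde s^k$ be the result of Step 2(a) for the vectors in $I\setminus\{x\}$, started from $s^k_{-x}$. We first bound $\Delta_k=\hat s^k_{-x}-\tilde s^k$.

Let $F$ be the objective of Step 2(a) with coordinate $x$ fixed at $\hat s^k_x$, and let $F'$ be the objective without $u_x$. The vectors $\hat s^k_{-x}$ and $\tilde s^k$ minimize $F$ and $F'$ over the same convex set, and $F'$ is $(\tau/r_k)$-strongly convex. The two first-order optimality conditions give
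\[
\frac\tau{r_k}\|\Delta_k\|^2\le\ip{\nabla F'(\hat s^k_{-x})-\nabla F'(\tilde s^k)}{\Delta_k}\le\ip{\nabla F'(\hat s^k_{-x})-\nabla F(\hat s^k_{-x})}{\Delta_k}.
\]
Evaluate $A$ and the leverages at $\hat s^k$, and put $\sigma_{xj}=e^{-(\hat s^k_x+\hat s^k_j)/2}u_x^\top A^{-1}u_j$. By the Sherman--Morrison formula, deleting $u_x$ raises $\sigma_j$ by $\sigma_{xj}^2/(1-\sigma_x)$. Up to sign, this is coordinate $j$ of the last difference of gradients. We have $\sigma_{xj}^2\le\sigma_x\sigma_j$ by Cauchy--Schwarz, and
\[
\sum_j\sigma_{xj}^2=e^{-\hat s^k_x}u_x^\top A^{-1}(A-\lambda\,\mathrm{Id})A^{-1}u_x\le\sigma_x .
\]
All leverages are at most $2\tau$ by Lemma~\ref{lem:balance-utility}. So the difference of gradients has squared norm at most $(2\tau)^3/(1-2\tau)^2\le9\tau^3$, and
\begin{equation}\label{eq:sens}
\frac{\|\Delta_k\|}{\nu_k}\le\frac{3\sqrt\tau\,r_k}{\nu_k}=9L^{-3/2}.
\end{equation}

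Define the \emph{transcript} of a run to be $(z^k_{-x},\xi^k_x)_{k\le K}$. In the run without $x$, we draw the $\xi^k_x$ and leave them unused. The transcript determines the whole run, and $s_{-x}$ and $s'$ are the same function of their respective transcripts. At the transcript of the run on $I$, the logarithm of the ratio of the two transcript densities is
\[
\sum_{k=1}^K\frac{\ip{\xi^k_{-x}}{\Delta_k}}{\nu_k^2}+\sum_{k=1}^K\frac{\|\Delta_k\|^2}{2\nu_k^2}.
\]
Replace $\Delta_k$ by $0$ whenever an earlier step is not calm. This changes nothing when all steps are calm, and makes~\eqref{eq:sens} hold always. Since $\Delta_k$ is determined before $\xi^k$ is drawn, the first sum has conditionally Gaussian increments whose variances add up to at most $81K/L^3\le100/L^2$. It exceeds $1/2$ with probability at most $e^{-L^2/800}\le e^{-3L}$. The second sum is at most $50/L^2$.

So there is an event $G$ of probability at least $1-2e^{-3L}$ on which all steps are calm and the density ratio is at most $2$. On $G$ we have $\sigma_x(s)\le3\tau$. Therefore, for every event $T$,
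\[
\E[P_s(T)]\le2e^{-3L}+\eta+C\,\E[\mathbf 1_G\cdot P'_{s_{-x}}(T)]\le2e^{-3L}+\eta+2C\,\E[P'_{s'}(T)].\qedhere
\]
\end{proof}

When we apply Lemma~\ref{lem:balance-privacy}, we write $A=A(t)$, $\sigma_x=\sigma_x(t)\le3\tau$, and $A'=A-e^{-t_x}u_xu_x^\top$. Thus $A'$ is the matrix given by the weights $t_{-x}$. The rank-one update formulas give
\begin{equation}\label{eq:rankone}
e^{-t_x}u_x^\top A'^{-1}u_x=\frac{\sigma_x}{1-\sigma_x}\le4\tau\qquad\text{and}\qquad\frac{\det A}{\det A'}=\frac1{1-\sigma_x}.
\end{equation}
Since $A-A'$ is positive semidefinite, comparing densities shows that for any $m$ and any $c>0$,
\begin{equation}\label{eq:cov}
\cN(m,cA^{-1})\preceq_{2,0}\cN(m,cA'^{-1}).
\end{equation}

\section{The Interior Point Problem}\label{sec:hull}

We lift the points to one more dimension, where a positive combination of them represents a point of the hull. Random coefficients in this combination supply the noise needed for privacy.

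\begin{algorithm}[H]
\caption{\textit{Interior}}
{\bf Input:} Database of points $a_j\in X^d$.
\begin{enumerate}
\item Let $p=\eps/8$, and put each row in $I$ independently with probability $p/(1+p)$.
\item Run \Balance\ on the vectors $u_j=(a_j,1)$, $j\in I$, with $\lambda=\exp(-2^{L-1})$. Let $s$ be the result.
\item With independent standard Gaussians $g_j\in\R$ and $g\in\R^{d+1}$, let
\[
z=\sum_{j\in I}e^{-s_j/2}(L+g_j)\,u_j+\sqrt\lambda\,g .
\]
\item Return $\Round(\bar z)$, where $\bar z=(z_1,\dots,z_d)/z_{d+1}$.
\end{enumerate}
\end{algorithm}

Condition~\eqref{eq:range} holds by~\eqref{eq:L}.

\begin{lemma}\label{lem:hull-utility}
On a database of $n\ge18(d+1)L^8/\eps$ points, \Interior\ returns a point of the convex hull with probability at least $1-\beta$.
\end{lemma}
\begin{proof}
The expected size of $I$ is at least $2(d+1)/\tau$. By a Chernoff bound and a union bound, the following all hold with probability at least $1-e^{-L}$: the set $I$ has more than $(d+1)/\tau$ elements, all steps of \Balance\ are calm, and every $g_j$ and every coordinate of $g$ is at most $L/2$ in absolute value.

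In that case the coefficients $c_j=e^{-s_j/2}(L+g_j)$ are positive. By Lemma~\ref{lem:balance-utility} some $s_j$ is zero, so $c=\sum_jc_j\ge1$. The point $a^*=\sum_jc_ja_j/c$ is in the hull. Write $\sqrt\lambda g=(e,e_0)$ with $e\in\R^d$. Then $\bar z-a^*=(e-e_0a^*)/(c+e_0)$, and so
\[
\|\bar z-a^*\|_\infty\le2(N+1)L\exp(-2^{L-2})<\frac1{2BQ},
\]
where the last step uses~\eqref{eq:L}. Hence $\ip a{\bar z}>b-1/(2Q)$ for every inequality in Fact~\ref{fact:geometry}(1). By Lemma~\ref{lem:round}, the output satisfies all of these inequalities.
\end{proof}

\begin{lemma}\label{lem:hull-privacy}
\Interior\ is $(\eps,\delta)$ differentially private.
\end{lemma}
\begin{proof}
Fix $I$, a row $x\in I$, and weights $t\ge0$ with $\sigma_x(t)\le3\tau$. With these weights, Step 3 produces $z=z'+v$, where $v=e^{-t_x/2}(L+g_x)u_x$ and $z'$ is what Step 3 produces from $I\setminus\{x\}$ and $t_{-x}$. The vector $z'$ is Gaussian with covariance $A'$ and is independent of $v$. Except with probability $e^{-3L}$ we have $|g_x|\le L$, and then $\|v\|_{A'^{-1}}^2\le16L^2\tau\le1/L^2$ by~\eqref{eq:rankone}. Conditioning on $g_x$ and using Fact~\ref{fact:shift}, we get $z\preceq_{2,\,2e^{-3L}}z'$.

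By Lemma~\ref{lem:balance-privacy}, the algorithm $\cM$ formed by Steps 2--4 satisfies $\cM(I)\preceq_{4,\,e^{-L}}\cM(I\setminus\{x\})$. Step 1 samples a state with a single label and score $\Phi\equiv1$. So Lemma~\ref{lem:sample} shows that \Interior\ is $(\eps/2,e^{-L})$ private under deletion, and Fact~\ref{fact:replace} applies.
\end{proof}

Since $L$ grows only logarithmically with $n$, the condition of Lemma~\ref{lem:hull-utility} holds for some $n$ of the order stated in Theorem~\ref{thm:hull}. The two lemmas therefore prove that theorem.

\section{Linear Inequalities}\label{sec:ineq}

\subsection{Definitions}

We first treat strict homogeneous inequalities. For a database of rows $a_j\in X^d$, let
\[
\sat(y)=|\{j:\ip{a_j}y>0\}|\qquad\text{and}\qquad\OPT=\max_{y\in\R^d}\sat(y).
\]

\begin{theorem}\label{thm:strict}
There is an $(\eps,\delta)$ differentially private algorithm that, on any database of $n$ rows from $X^d$, with probability at least $1-\beta$ outputs $y$ with $\sat(y)\ge\OPT-4000\,dL^{11}/\eps$.
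\end{theorem}

Throughout this section,
\[
\lambda=B^{-2},\qquad p=\frac{\eps}{224L},\qquad\kappa=d/\tau=dL^8 .
\]

\begin{definition}
A \emph{window} is a pair $W=(\rho,m)$ with $\rho:X^d\to[1,\infty)$ and $m>0$. We call $m$ its \emph{width}. A vector $y$ \emph{catches} the row $a$ in $W$ if
\[
\rho(a)\le\ip ay<e^m\rho(a).
\]
The \emph{value} $V(W)$ is the largest number of database rows caught by a single $y$ with $\|y\|\le B$.
\end{definition}

Windows are public, but their values are used only in the analysis. We start from $W_0=(1,\,2\ln B)$, for which $V(W_0)=\OPT$ by Fact~\ref{fact:geometry}(2).

Labels will be real numbers that are at least $-1$. Given a window, a row $a_j$ with label $\ell_j$ is represented by
\[
u_j=\frac{a_j}{\rho(a_j)\,e^{\ell_j}}.
\]
These vectors satisfy $\|u_j\|^2/\lambda\le e^2B^4$, so~\eqref{eq:range} always holds.

\subsection{Narrowing the Window}

In this step there are two labels, $0$ and $m/2$, each of mass one. Say that $y$ \emph{fits} a labeled row if $1\le\ip{u_j}y<e^{m/2}$. A row caught by $y$ is fitted with exactly one label, and any other row with none.

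\begin{algorithm}[H]
\caption{\textit{Narrow}}
{\bf Input:} Database of rows $a_j\in X^d$, and a public window $W=(\rho,m)$.
\begin{enumerate}
\item Let $\Phi(\omega)=1$ if some $y$ with $\|y\|\le B$ fits all the labeled rows of $\omega$, and $\Phi(\omega)=0$ otherwise. Sample a state $\omega=(I,\ell)$ at rate $p$.
\item Run \Balance\ on $(u_j)_{j\in I}$ to get $s$, and draw $g\sim\cN(0,A(s)^{-1})$.
\item Return the window $W_g=(\rho_g,\;m/2+5L)$, where $\rho_g(a)=\max\{1,|\ip ag|\}$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:narrow-utility}
With probability at least $1-2e^{-L}$, we have $V(W_g)\ge V(W)-4\kappa L/p$.
\end{lemma}
\begin{proof}
Let $J(y,g)$ be the set of database rows that $y$ catches in $W_g$. We show that some such set contains almost all of $I$, and then that any such set containing almost all of $I$ is large.

Fix the sampled state $\omega$ and a vector $y$ with $\|y\|\le B$ that fits it. Write $A=A(s)$. Given $s$, the variable $\ip{u_j}g$ is a centered Gaussian with standard deviation $\|u_j\|_{A^{-1}}$. So with probability at least $1-e^{-L}$, all steps of \Balance\ are calm and
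\[
e^{-3L}\|u_j\|_{A^{-1}}\le|\ip{u_j}g|\le L\|u_j\|_{A^{-1}}\qquad\text{for all }j\in I.
\]
Assume this, and consider any $j\in I$ with $s_j=0$. Then $\|u_j\|_{A^{-1}}^2=\sigma_j(s)\le3\tau$, so
\[
|\ip{u_j}g|\le L\sqrt{3\tau}\le1\le\ip{u_j}y .
\]
All weights are at most one, so $\|y\|_A^2\le1+ne^m\le e^{m+2L}$. By Cauchy--Schwarz,
\[
\ip{u_j}y\le\|u_j\|_{A^{-1}}\|y\|_A\le e^{m/2+4L}|\ip{u_j}g|.
\]
Since $a_j$ is $u_j$ times a scalar that is at least one, these inequalities give $\rho_g(a_j)\le\ip{a_j}y<e^{m/2+5L}\rho_g(a_j)$. By Lemma~\ref{lem:balance-utility}, it follows that $|I\setminus J(y,g)|\le\kappa$.

Put $V=V(W)$ and $\Delta=4\kappa L/p$. Call a state \emph{poor} if there exist $y,g\in\R^d$ such that $y$ fits all its labeled rows, $|I\setminus J(y,g)|\le\kappa$, and $|J(y,g)|<V-\Delta$. If the sampled state is not poor, the previous paragraph shows that $V(W_g)\ge V-\Delta$. It remains to bound the probability of a poor state.

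The set $J(y,g)$, and the label with which $y$ fits each row, are determined by the signs of $9n$ affine functions of $(y,g)\in\R^{2d}$: three per row for the labels and six per row for $J$. Fix one of the at most $(18n+1)^{2d}$ sign patterns. A poor state with this pattern is specified by a subset of $J$ and a set of at most $\kappa$ other rows. So the poor states have total weight at most
\[
(18n+1)^{2d}(n+1)^\kappa(1+p)^{V-\Delta}\le e^{\kappa L}(1+p)^{V-\Delta}.
\]
On the other hand, take a vector attaining $V(W)$. Every subset of the $V$ rows it catches, with their fitting labels, has score one. So all states together have weight at least $(1+p)^V$. The probability of a poor state is therefore at most $e^{\kappa L-p\Delta/2}=e^{-\kappa L}\le e^{-L}$.
\end{proof}

\begin{lemma}\label{lem:narrow-privacy}
For every window, \Narrow\ is $(8p,\,2pe^{-L})$ private under deletion.
\end{lemma}
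\begin{proof}
The function $\Phi$ is a score. By~\eqref{eq:cov} and Lemma~\ref{lem:balance-privacy}, the algorithm $\cM$ formed by Steps 2 and 3 satisfies $\cM(\omega)\preceq_{4,\,e^{-L}}\cM(\omega-x)$. Apply Lemma~\ref{lem:sample} with $q=2$.
\end{proof}

\subsection{Solving Within a Narrow Window}

When the width is $O(L)$, a row can afford to choose any point of its window. The label space is now the interval $[-1,m+1]$ with Lebesgue measure, and a labeled row asks that $\ip{u_j}y$ be close to $1$. For a state $\omega$, define
\[
R_\omega(y)=\lambda\|y\|^2+\sum_{j\in I}\bigl(\ip{u_j}y-1\bigr)^2 ,
\]
and let $y_\omega$ be its minimizer.

\begin{algorithm}[H]
\caption{\textit{Finish}}
{\bf Input:} Database of rows $a_j\in X^d$, and a public window $W=(\rho,m)$ with $m\le11L$.
\begin{enumerate}
\item With $\Phi(\omega)=\exp(-L^2R_\omega(y_\omega))$, sample a state $\omega=(I,\ell)$ at rate $p$.
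\item Run \Balance\ on $(u_j)_{j\in I}$ to get $s$, and draw $g\sim\cN(0,A(s)^{-1})$.
\item Return $y_\omega+Lg$.
\end{enumerate}
\end{algorithm}

The utility analysis rests on the fact that every caught row contributes essentially the largest possible weight. Put
\[
\phi(v,\ell)=\exp\bigl(-L^2(ve^{-\ell}-1)^2\bigr)\qquad\text{and}\qquad\psi=\int_{-1}^1\exp\bigl(-L^2(e^t-1)^2\bigr)\,dt .
\]
The interval $|t|\le1/(2L)$ shows that $\psi\ge1/(3L)$, and clearly $\psi\le2$.

\begin{lemma}\label{lem:reward}
Let $m\le11L$, and take all integrals over $\ell\in[-1,m+1]$.
\begin{enumerate}
\item If $1\le v\le e^m$, then $\int\phi(v,\ell)\,d\ell\ge\psi$.
\item There are at most $e^{14L}$ breakpoints that divide $\R$ into intervals $U$, each of which satisfies $\int\sup_{v\in U}\phi(v,\ell)\,d\ell\le\psi+e^{-L}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $v>0$ substitute $t=\ln v-\ell$. If $1\le v\le e^m$, the range of $t$ contains $[-1,1]$, which gives Item 1. For $|t|>1$ the integrand is at most $e^{-L^2/4}$. Hence $\int\phi(v,\ell)\,d\ell\le\psi+(m+2)e^{-L^2/4}$ for every $v>0$.

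For Item 2, use the intervals $(-\infty,0]$ and $(e^{m+2},\infty)$, on which $\phi\le e^{-L^2}$, and divide $(0,e^{m+2}]$ into at most $e^{13L+3}$ intervals of length at most $e^{-2L}$. The function $\phi$ is $3L$-Lipschitz in $v$, and $(m+2)(e^{-L^2/4}+3Le^{-2L})\le e^{-L}$.
\end{proof}

\begin{lemma}\label{lem:finish-utility}
With probability at least $1-2e^{-L}$, the output $y$ of \Finish\ satisfies $\sat(y)\ge V(W)-13\kappa L^2/p$.
\end{lemma}
\begin{proof}
Put $V=V(W)$ and $\Delta=13\kappa L^2/p$. For a state $\omega$ and a vector $y$, call a row $j\in I$ \emph{lost} if $\ip{u_j}{y_\omega}\ge1/2$ but $\ip{a_j}y\le0$. Call $\omega$ \emph{poor} if some $y$ with $\sat(y)<V-\Delta$ has at most $\kappa$ lost rows.

Given $\omega$, with probability at least $1-e^{-L}$ all steps of \Balance\ are calm and $|\ip{u_j}g|\le L\|u_j\|_{A(s)^{-1}}$ for all $j\in I$. Then every $j$ with $s_j=0$ has $|\ip{u_j}{Lg}|\le L^2\sqrt{3\tau}<1/2$, so the output has at most $\kappa$ lost rows. It therefore suffices to show that the sampled state is poor with probability at most $e^{-L}$.

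Let $y^*$ attain $V(W)$. Since $\lambda\|y^*\|^2\le1$ and $R_\omega(y_\omega)\le R_\omega(y^*)$, every state satisfies
\[
e^{-L^2}\prod_{j\in I}\phi\left(\frac{\ip{a_j}{y^*}}{\rho(a_j)},\ell_j\right)\le\Phi(\omega)\le\prod_{j\in I}\phi\left(\frac{\ip{a_j}{y_\omega}}{\rho(a_j)},\ell_j\right).
\]
By the left inequality and Lemma~\ref{lem:reward}(1), all states together have weight at least $e^{-L^2}(1+p\psi)^V$.

To a poor state $\omega$ with witness $y$ we associate a \emph{description}, consisting of:
\begin{itemize}
\item for every database row $j$, the interval $U_j$ of Lemma~\ref{lem:reward}(2) that contains $\ip{a_j}{y_\omega}/\rho(a_j)$;
\item the set $J=\{j:\ip{a_j}y>0\}$, which has fewer than $V-\Delta$ elements;
\item the set $J'$ of lost rows, which has at most $\kappa$ elements.
\end{itemize}
By Fact~\ref{fact:geometry}(3), there are at most $e^{15dL}(2n+1)^d(n+1)^\kappa$ descriptions.

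Fix a description. Let $\bar\phi_j(\ell)=\sup_{v\in U_j}\phi(v,\ell)$ for $j\in J\cup J'$, and $\bar\phi_j(\ell)=e^{-L^2/4}$ for all other $j$. A row of $I$ outside $J\cup J'$ has $\ip{u_j}{y_\omega}<1/2$. So by the right inequality above, every state with this description has $\Phi(\omega)\le\prod_{j\in I}\bar\phi_j(\ell_j)$. These states have total weight at most
\[
\prod_j\left(1+p\int\bar\phi_j\right)\le(1+e^{-L})^n(1+p\psi)^{|J\cup J'|}\le e\,(1+p\psi)^{V-\Delta+\kappa}.
\]
We have $\ln(1+p\psi)\ge p/(6L)$ and $\Delta-\kappa\ge12\kappa L^2/p$. The probability of a poor state is thus at most
\[
e^{15dL+L^2+1}(2n+1)^d(n+1)^\kappa\cdot e^{-2\kappa L}\le e^{-\kappa L}\le e^{-L}.\qedhere
\]
\end{proof}

For privacy, the point is that a row which moves the least squares solution far must also lower the score by a large factor.

\begin{lemma}\label{lem:finish-privacy}
For every window of width at most $11L$, \Finish\ is $(96Lp,\,12Lpe^{-L})$ private under deletion.
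\end{lemma}
\begin{proof}
The function $\Phi$ is a score because $R_\omega\ge R_{\omega-x}\ge0$. Let $\omega'=\omega-x$, and suppose that $\Phi(\omega)>e^{-L}\Phi(\omega')$. With $A_0=\lambda\,\mathrm{Id}+\sum_{j\in I\setminus\{x\}}u_ju_j^\top$, we then have
\[
\|y_\omega-y_{\omega'}\|_{A_0}^2=R_{\omega'}(y_\omega)-R_{\omega'}(y_{\omega'})\le R_\omega(y_\omega)-R_{\omega'}(y_{\omega'})<\frac1L .
\]
Fix $t\ge0$ with $\sigma_x(t)\le3\tau$. The weights are at most one, so $\|y_\omega-y_{\omega'}\|_{A'}\le\|y_\omega-y_{\omega'}\|_{A_0}\le1$. By~\eqref{eq:cov} and Fact~\ref{fact:shift},
\[
\cN(y_\omega,L^2A^{-1})\preceq_{2,0}\cN(y_\omega,L^2A'^{-1})\preceq_{2,\,e^{-3L}}\cN(y_{\omega'},L^2A'^{-1}).
\]
So Lemma~\ref{lem:balance-privacy} applies with $C=4$ and $\eta=2e^{-3L}$, and the algorithm $\cM$ formed by Steps 2 and 3 satisfies $\cM(\omega)\preceq_{8,\,e^{-L}}\cM(\omega')$. Apply Lemma~\ref{lem:sample} with $q=m+2\le12L$.
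\end{proof}

\subsection{The Full Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
Start from $W_0$, run \Narrow\ $L$ times in succession, and give the resulting window to \Finish. Its width is at most $2^{-L}\cdot2\ln B+10L\le11L$, as required.

By Lemmas~\ref{lem:narrow-privacy} and~\ref{lem:finish-privacy} and composition, the algorithm is $(104Lp,\,14Lpe^{-L})$ private under deletion. By the choice of $p$ and Fact~\ref{fact:replace}, it is $(\eps,\delta)$ differentially private. By Lemmas~\ref{lem:narrow-utility} and~\ref{lem:finish-utility}, except with probability $2(L+1)e^{-L}\le\beta$, its output satisfies
\[
\OPT-\sat(y)\le L\cdot\frac{4\kappa L}p+\frac{13\kappa L^2}p\le\frac{4000\,dL^{11}}\eps .\qedhere
\]
\end{proof}

Weak inequalities may have a solution set of lower dimension. We handle this by relaxing them very slightly and then rounding.

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
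Let $k$ be the largest number of input inequalities that can be satisfied together, and let $Q$ be as in Lemma~\ref{lem:round}. Replace $\ip{a_j}y\ge b_j$ by the row $(2Qa_j,\;1-2Qb_j)\in\Z^{d+1}$. The vector $(y,1)$ has positive inner product with this row exactly when $\ip{a_j}y>b_j-1/(2Q)$. Append $2n$ public copies of the row $(0,\dots,0,1)$. The new database has $\OPT\ge2n+k$.

Apply Theorem~\ref{thm:strict} with $3n$ rows, dimension $d+1$ and coefficient bound $2QN+1$. Since $\log(2QN+1)$ is polynomial in $d$ and $\log N$, its loss $\Delta$ has the order stated in Theorem~\ref{thm:ineq}. Let $(y,t)$ be the result. Output $\Round(y/t)$ if $t>0$, and the origin otherwise. Neighboring inputs lead to neighboring databases, so this is private.

If $\Delta\ge n$, every output is accurate enough. Otherwise, with probability at least $1-\beta$, the vector $(y,t)$ satisfies at least $2n+k-\Delta>n$ rows. Then $t>0$, and $y/t$ satisfies at least $k-\Delta$ of the relaxed inequalities. Since $\|a_j\|_1\le B$, Lemma~\ref{lem:round} shows that the output satisfies the corresponding original inequalities.
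\end{proof}

\section{PAC Learning}\label{sec:learn}

\subsection{Definitions}

A \emph{halfspace} over $X^d$ is a function $h_y:X^d\to\{0,1\}$, for $y\in\R^{d+1}$, with $h_y(x)=1$ exactly when $\ip y{(x,1)}\ge0$. A learner receives independent examples from an unknown distribution on $X^d\times\{0,1\}$, and is \emph{proper} if it always outputs a halfspace. It is an \emph{$(\alpha,\beta)$-accurate agnostic learner} if, for every distribution, with probability at least $1-\beta$ its output has error within $\alpha$ of the best halfspace. It is an \emph{$(\alpha,\beta)$-accurate PAC learner} if this holds for every distribution on which some halfspace has error zero. In both cases privacy is required on all databases.

\subsection{Learning Halfspaces}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Turn each example $(x_j,c_j)$ into the row $(2c_j-1)\cdot(x_j,1)\in X^{d+1}$. Apply Theorem~\ref{thm:strict} with confidence parameter $\beta/2$, and output $h_y$. This learner is proper and $(\eps,\delta)$ differentially private.

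If $y$ satisfies a row, then $h_y$ labels the corresponding example correctly. Conversely, because $X^d$ is finite, every halfspace has a representation with no grid point on its boundary, and this representation satisfies the rows of all the examples that the halfspace labels correctly. So with probability at least $1-\beta/2$, the empirical error of $h_y$ exceeds the smallest empirical error of a halfspace by $O(dL^{11}/(\eps n))$. For a suitable $n$ of the stated order, this excess is at most $\alpha/2$.

Halfspaces have VC dimension at most $d+1$, so the standard generalization bounds~\cite{BEHW89,AB99} apply, each with failure probability $\beta/2$. In the realizable case, $O((d\log(1/\alpha)+\log(1/\beta))/\alpha)$ examples ensure that every halfspace with empirical error at most $\alpha/2$ has error at most $\alpha$. In the agnostic case, $O((d+\log(1/\beta))/\alpha^2)$ examples ensure that the error of every halfspace is within $\alpha/4$ of its empirical error. Both claims follow.
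\end{proof}

The same proof applies to polynomial threshold functions of degree $k$ over $X^d$. They are halfspaces in the $\binom{d+k}k$ monomials, whose values are integers of magnitude at most $N^k$. The sample complexity is then nearly linear in the number of monomials.

\subsection{Discussion and Open Questions}

Our bounds do not reach the $\log^*N$ dependence known in fixed dimension. The quantity $\log\log N$ enters twice, once through the step sizes of \Balance\ and once through the rounds of \Narrow. Each is a binary search over logarithmic scales. On the line, the algorithms of~\cite{BNS13,BNSV15} replace such a search by a recursive call. It would be interesting to do this for all directions simultaneously, and so approach the $\Omega(d\log^*N)$ lower bound in both parameters at once.

We have also made no claims about running time, and we assume exact real arithmetic. \Interior\ needs only convex minimization, Gaussian sampling and Diophantine approximation. In contrast, we do not know how to sample the states of \Narrow\ and \Finish\ efficiently. Whether halfspaces can be privately learned from a nearly linear number of examples in polynomial time, in the realizable case, is left open.

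\end{document}
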